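# Minimax Componentwise Risk under Tree and General Order Restrictions in Heteroscedastic One-way ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of normal means that obey a given order restriction when the group variances are unknown and unequal. The mean squared error of each component is divided by that of the corresponding sample mean, and the worst case is taken over components, means and variances. For the tree order with at least three observations per group, the minimax value of this ratio is found up to absolute constants. With $k$ treatments and a fixed number $n\ge3$ of observations per group, it has order $k^{4/(n^2-1)}$. Thus no estimator obeying the tree order can avoid the failure that Lee discovered for the restricted maximum likelihood estimator, whose own ratio grows exponentially in $k$. For every partial order on $N$ groups of common size $n\ge4$, the minimax value equals an explicit combinatorial index, up to constants depending on $n$ and a factor of at most $(1+\log N)^{10/(n-1)}$.

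## 1 Introduction

When $k$ treatments are compared with a placebo, it is often known that none is worse than the placebo. The means then satisfy the tree order $\mu_0\le\mu_j$, $j=1,\dots,k$. Experiments with several controls or several dose factors lead to other partial orders. One would like estimates that obey the order and are, in each group, about as accurate as the sample mean or better.

Let $(P,\preceq)$ be a partially ordered set of $N$ groups. A vector $\mu$ is *isotonic* if $\mu_u\le\mu_v$ whenever $u\preceq v$. The observations are independent, with

$$X_{vj}\sim N(\mu_v,n_v\sigma_v^2),\qquad j=1,\dots,n_v,\quad v\in P. \tag{1.1}$$

Here $n_v\ge2$, $\mu$ is isotonic, and the standard errors $\sigma_v>0$ are unknown. Write $X_v$ for the sample mean, $S_v^2$ for the unbiased estimator of $\sigma_v^2$, and $\nu_v=n_v-1$. Then $Z_v=(X_v-\mu_v)/\sigma_v$ is standard normal and independent of $\nu_vS_v^2/\sigma_v^2\sim\chi^2_{\nu_v}$. Define

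$$r(T)=\sup_{\mu,\sigma}\ \max_{v\in P}\frac{E(T_v-\mu_v)^2}{\sigma_v^2},\qquad R=\inf_{T\text{ isotonic}}r(T). \tag{1.2}$$

The sample means have $r=1$ but need not be isotonic. The infimum covers the restricted maximum likelihood estimator (MLE), all posterior means, and every other estimator with values in the parameter space.

For a simple order with known variance ratios, Lee (1981) proved that isotonic regression reduces the mean squared error of every component. Kelly (1989) strengthened this to stochastic domination. Lee (1988) found that the conclusion fails for the control mean under the tree order when $k$ is large.

Several remedies followed. Hwang and Peddada (1994) obtained domination results for modified estimators under a number of orders. Other estimators for the tree order are due to Cohen and Sackrowitz (2002), Betcher and Peddada (2009) and Momeni et al. (2021). Chaudhuri and Perlman (2007) studied consistent estimation of the control mean, and Bandyopadhyay and Chaudhuri (2012) studied estimation of the common variance. For general orders, Han et al. (2019) and Deng and Zhang (2020) bounded risks averaged over components.

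These analyses use a common noise level or known variance ratios. Shi and Jiang (1998) considered the restricted MLE with unknown unequal variances. Halder, Mondal and Kumar (2025) computed it under the tree order and built a likelihood ratio test on it. They gave Lee's phenomenon as their reason for also proposing tests based on the unrestricted means. This raises the question of whether any isotonic estimator avoids the phenomenon in their model.

We show that none does, and we determine the unavoidable loss. For fixed control and treatment sample sizes $n_0,n\ge3$, the tree order has

$$R\asymp k^{4/\{(n-1)(n_0+1)\}}. \tag{1.3}$$

The growth is polynomial because, among many noisy groups, some have very small sample variances by chance. These cannot be told apart from a group that really is precise. For an arbitrary order with a fixed common sample size $n\ge4$, we determine $R$ up to a logarithmic factor.

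Sect. 2 treats the restricted MLE. Sect. 3 gives a lower bound for all isotonic estimators. Matching estimators are constructed for comparisons with controls in Sect. 4 and for general orders in Sect. 5. Examples are worked out in Sect. 6. Two analytic lemmas are proved in the Appendix.

## 2 Restricted Maximum Likelihood Estimator

Consider the tree order with $n=\nu+1$ observations per group. Given $\mu_0=m$, the likelihood is maximized at $\mu_j=\max(m,X_j)$. After the variances are profiled out, the restricted MLE $\hat\mu_0$ is a global minimizer of

$$\Psi(m)=\log\Big(1+\frac{(X_0-m)^2}{\nu S_0^2}\Big)+\sum_{j=1}^k\log\Big(1+\frac{(m-X_j)_+^2}{\nu S_j^2}\Big).$$

**Theorem 1.** *For each $n\ge2$ there is $a>0$ such that $r(\hat\mu)\ge\frac12e^{ak}$ for all large $k$.*

*Proof.* Let $4a=E\log\{1+(Z-1)_+^2/\chi^2_\nu\}$, with $Z$ standard normal and independent of $\chi^2_\nu$. Take $\mu=0$, $\sigma_0=1$ and $\sigma_j=\tau=e^{ak/2}$ for $j\ge1$.

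For $m\ge-\tau$, the sum in $\Psi(m)$ is at least its value at $-\tau$. By the law of large numbers, that value exceeds $2ak$ with probability tending to one. At $m=\min_{j\ge1}X_j$ the sum vanishes, and $\Psi(m)\le\log(1+k\tau^2)<2ak$ with probability tending to one. Hence $\Pr(\hat\mu_0<-\tau)\to1$. ∎

## 3 Lower Bound for Isotonic Estimators

Put

$$\varepsilon_v(t)=(1+t^2/\nu_v)^{-\nu_v/2}.$$

This measures the chance that a noisy group imitates a precise one whose mean is about $t$ standard errors away. As is usual in sparse detection, the proof hides a true signal among such imitations.

**Theorem 2.** *For every order, $R\ge1$. Moreover, let $V\subseteq P$ be nonempty and contain no chain of three elements. For $v\in V$, let $t_v>0$ and $0<p_v\le\varepsilon_v(t_v)$. Then, for an absolute constant $c_0\in(0,1)$,*

$$R\ge c_0\min\left\{\min_{v\in V}t_v^2,\ \ \frac{\sum_{u,v\in V,\ u\prec v}p_up_v}{\sum_{v\in V}p_vt_v^{-2}}\right\}. \tag{3.1}$$

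*Proof.* Let $T$ be isotonic with $r=r(T)<\infty$. Conditional expectation preserves the order, so by the Rao–Blackwell theorem we may take $T$ to be a function of $(X_v,S_v^2)_{v\in P}$.

Fix $v$ and let $\mu_v$ range over $[-M,M]$. Give the groups above $v$ mean $M$ and all remaining groups mean $-M$. The other groups then carry no information about $\mu_v$. The minimax risk of a bounded normal mean tends to $\sigma_v^2$ as $M\to\infty$, so $r\ge1$. We may therefore assume that all $t_v^2\ge50$.

*Step 1: imitation.* Call the minimal elements of $V$ *lower* and the others *upper*. Every comparable pair in $V$ consists of a lower element below an upper one. Put $s_v^2=50/t_v^2\le1$ and $\tau_v^2=s_v^2+50/\nu_v\le51$. For lower $v$, define two laws of $(X_v,S_v^2)$:

- Under $H_v$, $\sigma_v=s_v$ and $\mu_v$ is uniform on $[1,2]$.
- Under $G_v$, $\sigma_v=\tau_v$ and $\mu_v=-2$.

Let $K_v=\{(x,y):0\le x\le3,\ y\ge s_v^2/2\}$. For upper $v$, reflect the first coordinate in all three definitions.

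The Paley–Zygmund inequality gives $\Pr(\chi^2_\nu\ge\nu/2)\ge1/12$, so $H_v(K_v)\ge\frac23\cdot\frac1{12}=\frac1{18}$. The density of $X_v$ under $H_v$ is at most one. On $K_v$, omitting subscripts,

$$\frac{dG}{dH}\ge\frac{(s/\tau)^\nu}{\sqrt{2\pi\tau^2}}\exp\Big\{-\frac{25}{2\tau^2}+\frac{25y}{s^2\tau^2}\Big\}\ge\frac{\varepsilon(t)}{18}.$$

Writing $\bar H_v=H_v(\cdot\mid K_v)$ and $\pi_v=p_v/324$, we obtain

$$G_v\ge\pi_v\bar H_v,\qquad \bar H_v\le18H_v. \tag{3.2}$$

*Step 2: marked groups.* Generate the groups in $V$ independently from the laws $G_v$. By (3.2), this can be done by marking each $v$ independently with probability $\pi_v$ and drawing marked groups from $\bar H_v$. Give the groups outside $V$ mean zero and a large common standard error $\tau_*$.

Say that a lower $v$ *fails* if $T_v\le0$, and that an upper $v$ fails if $T_v>0$. Let $f_v$ be the probability that $v$ fails, given that it is marked. We claim that, for large $\tau_*$,

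$$f_v\le36rs_v^2=1800\,r/t_v^2. \tag{3.3}$$

To see this, use $H_v$ in group $v$ and $G_u$ in the other groups of $V$. The resulting means are isotonic on $V$. They extend isotonically to $P$ by

$$\mu_x=\max\big(\{-2\}\cup\{\mu_u:u\in V,\ u\preceq x\}\big).$$

Failure implies $|T_v-\mu_v|\ge1$, so it has probability at most $rs_v^2$. For large $\tau_*$, resetting the means outside $V$ to zero changes the law by at most $s_v^2$ in total variation. Replacing $H_v$ by $\bar H_v$ and using (3.2) gives (3.3).

*Step 3: counting.* If some $f_v>1/4$, then (3.3) gives (3.1). Suppose that all $f_v\le1/4$.

Let $M_v$ count the marked groups, other than $v$, that are comparable with $v$. It is independent of the mark of $v$, and its variance is at most its mean $d_v$. The expected number of marked comparable pairs is

$$e=\sum_{u\prec v}\pi_u\pi_v=\tfrac12\sum_v\pi_vd_v.$$

Since $T$ is isotonic, each such pair has a failing member. Two applications of the Cauchy–Schwarz inequality give

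$$e\le\sum_v\pi_vE[M_v\mathbf 1\{v\text{ fails}\}\mid v\text{ marked}]\le\sum_v\pi_v\big(f_vd_v+\sqrt{f_vd_v}\big)\le\frac e2+\Big(2e\sum_v\pi_vf_v\Big)^{1/2}.$$

Thus $e\le8\sum_v\pi_vf_v$, and (3.3) completes the proof. ∎

**Remark 1.** If a comparable pair has $\nu_u\nu_v<4$, then $R=\infty$. Take $V=\{u,v\}$, $p_u=\varepsilon_u(t_u)$, $p_v=\varepsilon_v(t_v)$ and $t_v=t_u^s$ with $\nu_u/2<s<2/\nu_v$, and let $t_u\to\infty$. In particular, two observations per group are never enough for a nontrivial order.

## 4 Max-Min Estimators

The following scheme settles each comparable pair by deciding which member has to move. It combines the decisions by a max-min formula of the kind used for block estimators by Fokianos et al. (2020) and Deng and Zhang (2020).

The inputs are a number $c\ge1$, statistics $L_v\le X_v-cS_v$ and $U_v\ge X_v+cS_v$, and, for each pair $i\prec j$, two *levels* $t^-_{ij},t^+_{ij}$ whose minimum is $c$. The levels do not depend on the data.

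**Algorithm 1** (Max-min estimator)

*Step 1.* For $i\prec j$, say that $j$ *yields* if $t^-_{ij}S_i\le t^+_{ij}S_j$. Otherwise $i$ yields.

*Step 2.* If $j$ yields, let $Q_{ij}$ be the point of $[L_i,X_i]$ nearest to $X_j$. If $i$ yields, let it be the point of $[X_j,U_j]$ nearest to $X_i$. Put $Q_{ii}=X_i$.

*Step 3.* Return $T_x=\max_{i\preceq x}\min_{j\succeq x}Q_{ij}$.

As $x$ increases, the maximum runs over a larger set and the minimum over a smaller one. Hence $T$ is isotonic. Also,

$$\min_{j\succeq x}Q_{xj}\le T_x\le\max_{i\preceq x}Q_{ix},$$

so $T=X$ whenever $X$ is isotonic.

We have $Q_{ix}\le U_x$ unless $x$ yields to $i$, in which case $Q_{ix}\le\max(X_x,L_i)$. If $x$ yields to $i$ and $L_i-\mu_x>cS_x$, then

$$\sigma_iZ_i\ge X_i-\mu_x>cS_i+cS_x\ge t^-_{ix}S_i.$$

The last inequality holds because one of the two levels equals $c$. Therefore

$$
\begin{aligned}
(T_x-\mu_x)_+^2\le{}&(U_x-\mu_x)_+^2+c^2S_x^2\\
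&+\sum_{i\prec x}(L_i-\mu_x)_+^2\,\mathbf 1\{\sigma_iZ_i>t^-_{ix}S_i,\ t^-_{ix}S_i\le t^+_{ix}S_x\}.
\end{aligned}\tag{4.1}
$$

The mirror image of (4.1) bounds $(\mu_x-T_x)_+^2$.

### 4.1 Comparisons with controls

The next bound is uniform in the unknown variance. It is proved in the Appendix.

**Lemma 1.** *If $\nu_v\ge2$, $t\ge1$ and $b>0$, then*

$$E\big[\sigma_v^2Z_v^2\,\mathbf 1\{\sigma_v|Z_v|>3tS_v,\ tS_v\le b\}\big]\le16b^2\varepsilon_v(t).$$

Let $P$ consist of nonempty sets $A$ of controls and $B$ of treatments. Every control lies below every treatment, and there are no other relations.

Let $\Lambda_A$ be the least $t\ge1$ with $\sum_{v\in A}\varepsilon_v(t)\le1$, and define $\Lambda_B$ likewise. Reversing the order if necessary, assume that $\Lambda_A\le\Lambda_B=:\Lambda$. This is automatic for one control. Define

$$\gamma=\min\Big\{t\ge1:\ \Lambda^2\sum_{v\in A}\varepsilon_v(t)\le t^2\Big\}, \tag{4.2}$$

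and note that $\gamma\le\Lambda$.

**Theorem 3.** *For this order, with any numbers of controls and treatments and any sample sizes $n_v\ge3$,*

$$\tfrac12c_0\gamma^2\le R\le54\gamma^2.$$

*Proof.* If $\gamma=1$, the lower bound follows from $R\ge1$. Otherwise $\sum_B\varepsilon_v(\Lambda)=1$ and $\sum_A\varepsilon_v(\gamma)=\gamma^2/\Lambda^2$. Apply Theorem 2 with $t_v=\gamma$ on $A$, $t_v=\Lambda$ on $B$, and $p_v=\varepsilon_v(t_v)$. The ratio in (3.1) is $(\gamma^2/\Lambda^2)/(2/\Lambda^2)=\gamma^2/2$.

For the upper bound, run Algorithm 1 with

$$c=t^-_{ij}=3\gamma,\qquad t^+_{ij}=3\Lambda,\qquad L_v=X_v-cS_v,\qquad U_v=X_v+cS_v.$$

The first two terms of (4.1) have total expectation at most $(1+18\gamma^2)\sigma_x^2$, and so do their mirror images.

For a treatment $x$, condition on $S_x$ and apply Lemma 1. The sum in (4.1) has expectation at most $16\Lambda^2\sigma_x^2\sum_A\varepsilon_i(\gamma)\le16\gamma^2\sigma_x^2$. For a control $x$, the mirror sum has expectation at most $16\gamma^2\sigma_x^2\sum_B\varepsilon_j(\Lambda)\le16\gamma^2\sigma_x^2$. In each case the other sum is empty. Thus $r(T)\le2+52\gamma^2\le54\gamma^2$. ∎

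For the tree order with $k$ treatments of size $n=\nu+1$, and $k$ large, the definitions become

$$\Lambda^2=\nu(k^{2/\nu}-1),\qquad \gamma^2(1+\gamma^2/\nu_0)^{\nu_0/2}=\Lambda^2.$$

This proves (1.3). If $n$ is fixed but $n_0\ge\log k$, the same equations give $R\asymp\log k$.

No choice of sample sizes keeps $R$ bounded. Indeed, $\varepsilon_v(t)\ge e^{-t^2/2}$ gives $\gamma^2e^{\gamma^2/2}\ge\Lambda^2\ge2\log k$. Hence, once $k$ exceeds an absolute constant, no isotonic estimator dominates the sample means in every component for all variances.

**Remark 2.** The lower bound in Theorem 3 uses only configurations whose standard errors differ by a factor of at most $2\Lambda$. For fixed $n$, this factor has order $k^{1/(n-1)}$.

## 5 General Partial Orders

In this section every group has $n=\nu+1\ge4$ observations. Put $\ell=1+\log N$. The letter $C$ denotes constants depending only on $n$.

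An antichain is a set of mutually incomparable elements. For antichains $A$ and $B$, let $e(A,B)$ count the pairs $(u,v)\in A\times B$ with $u\prec v$ or $v\prec u$. Define

$$\Gamma=\max\Big\{1,\ \max_{A,B}\,(a^\nu b^2)^{2/\{\nu(\nu+2)\}}\Big\},\qquad a=\frac{e(A,B)}{|B|},\quad b=\frac{e(A,B)}{|A|}. \tag{5.1}$$

The inner maximum is over antichains with $1\le|A|\le|B|$. Thus $a\le b$ are the two average degrees of the pair.

**Theorem 4.** *For every partial order on $N$ groups of common size $n\ge4$,*

$$\tfrac12c_0\,\Gamma\le R\le C\,\Gamma\,(1+\log N)^{10/(n-1)}.$$

Write $\gamma=\Gamma^{1/2}$ from now on.

*Proof of the lower bound.* We may assume that $\Gamma\ge2$. A maximizing pair $A,B$ is disjoint, because common elements contribute nothing to $e(A,B)$ and could be deleted.

Apply Theorem 2 to $V=A\cup B$, with $t_v=\gamma$ on $A$ and $t_v=b^{1/\nu}\ge\gamma$ on $B$. Take $p_v=t_v^{-\nu}$, which is at most $\varepsilon_v(t_v)$ because $t_v^2\ge2$. Since $\gamma^{\nu+2}=ab^{2/\nu}$, the numerator in (3.1) is $|A|\gamma^{-\nu}$ and the denominator is $2|A|\gamma^{-\nu-2}$. ∎

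The upper bound uses the index only through the following inequality. For all antichains $A,B$ and all $t\ge\gamma$,

$$e(A,B)\le|A|\,t^\nu+|B|\,\gamma^{\nu+2}t^{-2}. \tag{5.2}$$

If (5.2) failed, the ratios in (5.1) would satisfy $b>t^\nu$ and $a>\gamma^{\nu+2}t^{-2}$. When $|A|\le|B|$, this gives $ab^{2/\nu}>\gamma^{\nu+2}$, contradicting (5.1). When $|A|>|B|$, it gives $a>b>\gamma^\nu$, and the pair $(B,A)$ contradicts (5.1).

Inequality (5.2) says nothing about long chains. We therefore show that a whole chain can be made to cost little more than one group in (4.1), and then that $P$ has suitable random partitions into chains.

### 5.1 Screening along a chain

Fix $c\ge1$ and a partition of $P$ into chains. We check a high value of $X_u$ against the groups above $u$ in its chain. Sign statistics are used for this, as in the isotonic confidence bands of Dümbgen and Johns (2004).

Let $\mathcal F_u$ consist of the nonempty sets

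$$F=\{v\text{ in the chain of }u:\ u\prec v\preceq w,\ S_v\le h\},$$

where $w$ lies in that chain and $h>0$. There are at most $N^2$ such sets. With $\inf\emptyset=\infty$, define

$$D_u(M)=\inf\Big\{\theta:\ \sum_{v\in F}\big(\mathbf 1\{X_v\le\theta\}-\tfrac12\big)\ge\sqrt{M|F|}\ \text{ for some }F\in\mathcal F_u\Big\},$$

$$L_u=\min\Big\{X_u-cS_u,\ \inf_{q=1,2,\dots}\max\big(D_u(q+\log N),\ X_u-2^qcS_u\big)\Big\}. \tag{5.3}$$

Larger corrections to $X_u$ thus require stronger evidence. The following lemma is proved in the Appendix.

**Lemma 2.** *(i) $E(\mu_u-L_u)_+^2\le Cc^2\sigma_u^2$.*

*(ii) Let $I$ be an initial segment of one of the chains, with $\mu_u\le m$ on $I$. For $t\ge1$ and $b>0$, conditionally on the observations outside $I$,*

$$\sum_{u\in I}E\big[(L_u-m)_+^2\,\mathbf 1\{\sigma_uZ_u>tS_u,\ tS_u\le b\}\big]\le C\ell^2(\ell+\log t)\,b^2t^{-\nu}.$$

### 5.2 Choice of chains and levels

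Put $J=\lceil\log_2N\rceil$ and $H=2J+2$.

**Lemma 3.** *There are a random partition $\mathcal C$ of $P$ into chains and numbers $z_u\in[1/N,2]$ such that:*

*(i) $u$ is the bottom of its chain with probability at most $z_u$;*

*(ii) some random antichain contains each $u$ with probability $z_u/H$.*

*Proof.* Consider the finite game in which one player chooses a chain partition and the other chooses a chain of $P$. The first player pays the number of bottoms of the partition that lie in the chosen chain.

Suppose that a random chain contains $u$ with probability $y_u$. Then the sum of $y$ over any antichain is at most one. For $0\le j<J$, Dilworth's theorem (1950) therefore partitions $\{u:2^{-j-1}<y_u\le2^{-j}\}$ into at most $2^{j+1}$ chains. Their bottoms have total $y$-weight at most $2$. The remaining elements have total weight at most one and may be left as singletons. So the value of the game is at most $2J+1$.

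Let $\mathcal C$ be an optimal mixed strategy, which exists by the minimax theorem. Put $z_u=\Pr(u\text{ is a bottom})+1/N$. Every chain then has $z$-weight at most $H$.

Let $g(u)$ be the largest $z$-weight of a chain with top $u$. The intervals $(g(u)-z_u,g(u)]$ lie in $(0,H]$ and are disjoint for comparable elements. The elements whose intervals contain a uniform point of $(0,H]$ form the required antichain. This last step is the standard description of the chain polytope (Stanley 1986). ∎

Applying Lemma 3 to the reversed order gives a random partition $\mathcal C'$ and numbers $z'_v$, with tops in place of bottoms. Write $z(A)=\sum_{u\in A}z_u$.

Let $A,B\subseteq P$ be arbitrary. Intersect them with independent copies of the two random antichains, apply (5.2), and take expectations. For $t\ge\gamma$ this gives

$$\sum_{u\in A,\ v\in B,\ u\prec v}z_uz'_v\le H\big\{z(A)\,t^\nu+z'(B)\,\gamma^{\nu+2}t^{-2}\big\}. \tag{5.4}$$

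The same bound holds with $z(A)$ and $z'(B)$ interchanged.

**Lemma 4.** *There are random numbers $s^-_{uv},s^+_{uv}\in[\gamma,2N^2\gamma]$, indexed by pairs $u\prec v$ and taking finitely many values, such that $\min(s^-_{uv},s^+_{uv})=\gamma$ and*

$$\sum_{v:\,v\succ u}z'_v\,E\frac{(s^-_{uv})^2}{(s^+_{uv})^\nu}\le C\ell^2\Gamma\ \text{ for all }u,\qquad \sum_{u:\,u\prec v}z_u\,E\frac{(s^+_{uv})^2}{(s^-_{uv})^\nu}\le C\ell^2\Gamma\ \text{ for all }v.$$

*Proof.* Allow only the values $\gamma2^{j/(\nu+2)}$, with $j$ an integer, that lie in the stated interval. Let $\lambda_u,\lambda'_v\ge0$ satisfy $\sum z_u\lambda_u+\sum z'_v\lambda'_v=1$. By the minimax theorem, it suffices to find, for each such choice, a deterministic assignment with

$$\sum_{u\prec v}z_uz'_v\Big\{\lambda_u\frac{(s^-_{uv})^2}{(s^+_{uv})^\nu}+\lambda'_v\frac{(s^+_{uv})^2}{(s^-_{uv})^\nu}\Big\}\le C\ell^2\Gamma. \tag{5.5}$$

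Round each multiplier up to the nearest power of two that is at least $1/N$. The multipliers now lie in $[1/N,2N]$ and take at most $C\ell$ values. Their weighted sum is at most $10$.

Fix two values $\lambda\ge\lambda'$, and let $A=\{u:\lambda_u=\lambda\}$ and $B=\{v:\lambda'_v=\lambda'\}$. On $A\times B$, take $s^-=\gamma$ and $s^+=t=\gamma(\lambda/\lambda')^{1/(\nu+2)}$. The expression in braces equals $2\lambda\gamma^2t^{-\nu}$. By (5.4), these pairs contribute at most

$$2H\Gamma\{\lambda z(A)+\lambda'z'(B)\}.$$

The case $\lambda<\lambda'$ is symmetric. Summing over the pairs of values proves (5.5). ∎

### 5.3 Risk of the estimator

Put $\kappa=\ell^{5/\nu}$ and $c=\kappa\gamma$.

**Algorithm 2** (Estimator for a general order)

*Step 1.* Draw $\mathcal C$, $\mathcal C'$ and the array of Lemma 4, independently of one another and of the data.

*Step 2.* Compute $L_u$ from (5.3) using $\mathcal C$. Compute $U_u$ from the mirror image of (5.3) using $\mathcal C'$.

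*Step 3.* For $i\prec j$, let $u$ be the bottom of the $\mathcal C$-chain of $i$, and let $v$ be the top of the $\mathcal C'$-chain of $j$. Then $u\prec v$. Set $t^\pm_{ij}=\kappa s^\pm_{uv}$.

*Step 4.* Run Algorithm 1, and average its output over the distribution in Step 1.

*Proof of the upper bound in Theorem 4.* An average of isotonic vectors is isotonic. By Jensen's inequality, it suffices to bound the risk of the randomized estimator $T$ before averaging.

Fix $x$ and condition on Step 1. By the mirror image of Lemma 2(i), the first two terms of (4.1) have expectation at most $C\kappa^2\Gamma\sigma_x^2$.

Let $v$ be the top of the $\mathcal C'$-chain of $x$. In a $\mathcal C$-chain with bottom $u$, the elements $i\prec x$ form an initial segment that does not contain $x$. If it is nonempty, then $u\prec v$ and all its elements have the same levels $t^\pm_{ix}=\kappa s^\pm_{uv}$. Apply Lemma 2(ii) with

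$$m=\mu_x,\qquad t=\kappa s^-_{uv},\qquad b=\kappa s^+_{uv}S_x.$$

Here $\log t\le C\ell$, because $\gamma\le N^{1/\nu}$. The sum in (4.1) therefore has expectation at most

$$C\ell^3\kappa^{2-\nu}\sigma_x^2\sum_{u:\,u\prec v}\mathbf 1\{u\text{ is a bottom of }\mathcal C\}\frac{(s^+_{uv})^2}{(s^-_{uv})^\nu}.$$

The element $v$, the partition $\mathcal C$ and the array $s^\pm$ are independent. By Lemmas 3(i) and 4, the mean of this expression is at most

$$C\ell^5\kappa^{2-\nu}\Gamma\sigma_x^2=C\kappa^2\Gamma\sigma_x^2.$$

The negative part of $T_x-\mu_x$ is handled symmetrically. Since $\kappa^2=\ell^{10/\nu}$, the theorem follows. ∎

## 6 Applications to Common Orders

Fix a common sample size $n\ge4$. Theorem 4 gives the following values of $R$, up to powers of $1+\log N$ and constants depending on $n$.

| Order | Size of $R$ |
|---|---|
| Simple or umbrella order | $1$ |
| Any rooted tree with $k$ leaves | $k^{4/(n^2-1)}$ |
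| $m\times m$ layout, increasing in both factors | $m^{2/(n-1)}$ |
| $2^p$ factorial layout, increasing in every factor | $\varphi^{2p/(n-1)}$, where $\varphi=(1+\sqrt5)/2$ |

(i) In a simple or umbrella order, antichains have at most two elements, so $\Gamma$ is bounded.

(ii) In a rooted tree, each element lies above at most one member of any antichain. Hence $e(A,B)\le|A|+|B|$, so $a\le2$. Antichains have at most $k$ elements, so $b\le k$. The root and the leaves give $a=1$ and $b=k$.

(iii) In the square layout, $a\le b\le m$. The antidiagonals of the lowest and highest corner blocks of side $\lfloor m/2\rfloor$ give $a=b=\lfloor m/2\rfloor$.

(iv) Identify the factorial cells with subsets of $\{1,\dots,p\}$. The sum $\sum_i\binom{q-i}{i}$ is a Fibonacci number lying between $\varphi^{q-1}$ and $\varphi^q$. Between the sets of sizes $i<j$, the two degrees are therefore

$$\binom ji\le\varphi^{i+j}\qquad\text{and}\qquad\binom{p-i}{p-j}\le\varphi^{2p-i-j}.$$

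Their minimum is at most $\varphi^p$ and their product is at most $\varphi^{2p}$. For any pair of antichains, one pair of sizes carries at least a fraction $(p+1)^{-2}$ of the comparabilities. Thus $a^\nu b^2=a^{\nu-2}(ab)^2$ is at most $\varphi^{p(\nu+2)}$ times a power of $p+1$. The sets of sizes $i$ and $p-i$, with $i$ maximizing $\binom{p-i}{i}$, attain this up to a power of $p+1$.

## 7 Concluding Remarks

With unknown unequal variances, Lee's phenomenon affects every estimator that obeys the tree order. For fixed sample sizes of at least three, the unavoidable loss is a power of $k$, and Algorithm 1 attains it up to a constant. In balanced designs the restricted MLE has exponentially large worst-case loss. For general orders with a common sample size of at least four, two antichains determine the loss up to a logarithmic factor.

These are worst-case results over the variances, and the constants have not been optimized. They concern estimation and do not determine the power of tests built on these estimators. We have not settled whether the logarithmic factor in Theorem 4 is needed. That theorem also does not cover $n=3$ or unbalanced designs, both of which Theorem 3 covers for comparisons with controls.

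## Appendix

**Proof of Lemma 1.** Omit the subscript $v$. We first show that, for $h>0$,

$$E\big[\sigma^2Z^2\mathbf 1\{\sigma|Z|>\sqrt2\,th,\ S\le h\}\big]\le12t^2h^2\varepsilon(t). \tag{A1}$$

By scaling, take $h=1$, and put $u=\sigma^{-2}$. Since $EZ^2e^{Z^2/4}=2^{3/2}$, the left side is at most

$$2^{3/2}u^{-1}e^{-t^2u/2}\Pr(\chi^2_\nu\le\nu u).$$

If $u\ge1$, this is at most $2^{3/2}e^{-t^2/2}\le2^{3/2}\varepsilon(t)$.

If $u<1$, use the Chernoff bound $\Pr(\chi^2_\nu\le\nu u)\le(ue^{1-u})^{\nu/2}$. With $\beta=1+t^2/\nu$ and $y=u\beta$, the expression is at most

$$2^{3/2}\beta^{1-\nu/2}(ye^{1-y})^{\nu/2-1}e^{1-y}\le8\beta\,\varepsilon(t)\le12t^2\varepsilon(t).$$

This proves (A1).

Now put $h_j=2^{-j}b/t$ for $j\ge0$. If $h_{j+1}<S\le h_j$ and $\sigma|Z|>3tS$, then $\sigma|Z|>\sqrt2\,th_j$. Summing (A1) over $j$ gives $16b^2\varepsilon(t)$. ∎

**Proof of Lemma 2.** (i) Condition on all the $S_v$. For $v\succ u$, the indicators $\mathbf 1\{X_v\le\mu_u\}$ are independent with means at most $1/2$. Hoeffding's inequality and a union bound give

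$$\Pr\{D_u(M)<\mu_u\}\le N^2e^{-2M}.$$

Let $q_*$ be the largest $q$ with $D_u(q+\log N)<\mu_u$, or zero if there is none. It is independent of $(X_u,S_u)$, and

$$E4^{q_*}\le1+\sum_{q\ge1}(4e^{-2})^q<3.$$

Since $L_u\ge\min(\mu_u,\ X_u-2^{q_*}cS_u)$, part (i) follows.

(ii) The density of $W_u=S_u/\sigma_u$ at $w$ is at most $Cw^{\nu-1}$. All bounds below use only the groups in $I$, so they hold conditionally on the remaining data.

*Step 1: power of the sign statistic.* Suppose that at least $\rho\ge1$ elements of $I$ above $u$ have $\sigma_v\le\tau$. We claim that, for $M\ge1$ and $\Delta>0$,

$$\Pr\{D_u(M)>m+\Delta\}\le\frac{CM}{\rho}\Big(1+\frac{\tau^2}{\Delta^2}\Big). \tag{A2}$$

By monotonicity we may assume that $\Delta\le\tau$. Let $\rho(h)$ count the $v\in I$ with $v\succ u$ and $\sigma_v\le h$. Choose $h\ge\tau$ to maximize $\rho(h)/h^2$, and put $F=\{v\in I:v\succ u,\ S_v\le h\}$. Since $\rho(2^jh)\le4^j\rho(h)$ and $\nu\ge3$,

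$$E|F|\le\rho(h)+C\sum_{j\ge1}\rho(2^jh)\,2^{-j\nu}\le C\rho(h).$$

Consider

$$Y=\sum_{v\in I,\ v\succ u}\mathbf 1\{S_v\le h\}\big(\mathbf 1\{X_v\le m+\Delta\}-\tfrac12\big).$$

The terms are independent and have nonnegative means. Each term with $\sigma_v\le h$ has mean at least $\Pr(W_v\le1)\,\Delta/(3h)$. Hence

$$y:=EY\ge\frac{\rho(h)\Delta}{Ch},\qquad \operatorname{Var}Y\le\tfrac14E|F|.$$

If $Y\ge y/2$ and $M|F|\le y^2/4$, then $F\in\mathcal F_u$ and $D_u(M)\le m+\Delta$. By the Chebyshev and Markov inequalities, one of these two conditions fails with probability at most

$$\frac{CM\,E|F|}{y^2}\le\frac{CMh^2}{\rho(h)\Delta^2}\le\frac{CM\tau^2}{\rho\Delta^2}.$$

This proves (A2).

*Step 2: one group.* Divide $I$ into classes $\{u:\tau/2<\sigma_u\le\tau\}$, with $\tau$ an integer power of two. Let $\rho_u$ be the rank of $u$ from the top of its class. Then (A2) holds with $\rho=\rho_u$ after changing $C$, since it is trivial when $\rho_u=1$.

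Condition on $Z=Z_u$ and $W=W_u$. If $Z\le cW$, then $L_u\le m$. Otherwise take $q=\lceil\log_2\{Z/(cW)\}\rceil$ in (5.3). This gives

$$(L_u-m)_+\le\min\{\tau Z,\ (D_u(M)-m)_+\},\qquad M=q+\log N\le C\{\ell+\log(Z/W)\}.$$

Integrate (A2) against $2\Delta\,d\Delta$ over $\tau/\sqrt N\le\Delta\le\tau Z$. Smaller values of $\Delta$ contribute at most $\tau^2/N$. Thus

$$E[(L_u-m)_+^2\mid Z,W]\le\frac{C\ell\tau^2}{\rho_u}(1+Z^2)\{\ell+\log(Z/W)\}. \tag{A3}$$

*Step 3: summation.* The event in the lemma implies $Z>0$ and $W\le w_0=\min(Z,b/\sigma_u)/t$. Using $1+\log x\le2\sqrt x$ for $x\ge1$,

$$
\begin{aligned}
\int_0^{w_0}w^{\nu-1}\{\ell+\log(Z/w)\}\,dw&\le Cw_0^\nu\{\ell+\log(Z/w_0)\}\\
&\le C(\ell+\log t)\,t^{-\nu}Z^{1/2}\min(Z,b/\sigma_u)^{\nu-1/2}.
\end{aligned}
$$

Combining this with (A3) and integrating over $Z$ bounds the term for $u$ by

$$\frac{C\ell(\ell+\log t)}{\rho_u}\,t^{-\nu}\,\tau^2\min(1,b/\tau)^{\nu-1/2}.$$

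Within a class, $\sum_u1/\rho_u\le\ell$. Since $\nu-1/2>2$, the sum of $\tau^2\min(1,b/\tau)^{\nu-1/2}$ over powers of two is at most $Cb^2$. This proves (ii). ∎
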